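# Sandboxing Controllers for Finite Markov Decision Processes: A Counterexample and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unverified controller can operate a stochastic system if a supervisor checks its inputs and a safety advisor replaces the rejected ones. For finite Markov decision processes over a finite horizon, Zhong, Zamani and Caccamo state that their History-based Supervisor keeps the probability of reaching the unsafe set within a tolerance $\rho$. We show that this statement is false, by a four-state example that meets all of its assumptions. We then prove two replacements. First, under the original rule for choosing the horizon, the unchanged supervisor guarantees $2\rho-\rho^2$, and no smaller bound holds for all models. Second, after one update rule is changed, the bound $\rho$ holds for every unverified controller, provided only that the advisor alone achieves it from the initial state. The proof of this guarantee consists of one induction and one expectation.

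## 1. Introduction

Cyber-physical systems increasingly rely on controllers that perform well but cannot be verified. The Safe-visor architecture of Zhong, Zamani and Caccamo [1] encloses such a controller in a sandbox. At each time instant, a *Supervisor* tests the proposed input. If the input is rejected, a *Safety Advisor* supplies one that maximizes the probability of staying safe. The main result of [1], Theorem 3.4, states that on a finite Markov decision process (MDP), the *History-based Supervisor* limits the probability of reaching the unsafe set within the horizon to a prescribed $\rho$.

Our aim is a short proof of this guarantee. **The theorem cannot be proved as printed, because it is false.** Its proof treats the tested inequality as valid on every path, whereas the Supervisor enforces it only for accepted inputs. The advisory input can violate it. We establish the following for finite MDPs and finite horizons.

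1. The stated guarantee fails in an example with two time steps (Proposition 3.2).
2. For the unchanged Supervisor, the bound $\rho$ holds if the applied advisory inputs also pass the test. Without this hypothesis, the best general bound under the horizon rule of [1] is $2\rho-\rho^2$ (Theorem 3.3).
3. With a corrected update rule, the bound $\rho$ holds whenever any policy achieves it from the initial state (Theorem 3.5). The Advisor, the horizon and the order of the online cost stay the same.

The argument in [1] expands the safety probability into nested sums and bounds them one at a time. Our proof of the third result follows a single number, the safety level still required. This number is constant in expectation and never exceeds what the Advisor can deliver. No lemma of [1] is used.

### Related Work

The architecture of [1] was extended to automata specifications in [2] and to stochastic games in [3]. The test in [3, Definition 3.7] has the same product form as the one studied here. We do not examine the theorems of those papers.

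The tools in our proofs are known. Representing a probability constraint by a martingale state is the approach of Bouchard, Elie and Touzi [4] and of Huynh, Kogan and Frazzoli [5]. A required safety level that is updated along the run is also used in predictive control [6]. The shields of Hamel-De le Court and coauthors [7, 8] distribute a risk budget among successor states so that it does not grow in expectation. Our corrected Supervisor is one explicit allocation of this kind, chosen to stay close to [1].

The normalization by one-step survival probabilities in the proof of Theorem 3.3 appears in Ayton and Williams [9, Lemma 1]. Part (a) of that theorem is essentially a consequence of their identity. We prove and use a stopped version of it.

Heck et al. [10, Theorem 3] use a two-branch MDP to show that a probabilistic shield cannot in general be both safe and maximally permissive. Our counterexample has a similar shape, but concerns the particular test of [1]. We know of no earlier refutation of that test's guarantee, nor of an earlier statement of its sharp bound.

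Section 2 fixes the model, and Section 3 states the results. Section 4 gives the counterexample and the sharpness construction. Section 5 concludes, and the Appendix proves the guarantees.

## 2. Problem Formulation

### 2.1. Preliminaries and Notations

We write $\overline{0,n}=\{0,\dots,n\}$, and $1_S$ for the indicator of a set $S$. Probability and expectation are $\mathbb P$ and $\mathbb E$. Only elementary properties of conditional expectation are needed.

### 2.2. Model Description and Problem Formulation

**Definition 2.1.** (Finite MDP) A finite MDP consists of a finite state set $X=S\cup\{\phi\}$, a finite nonempty input set $U$, and transition probabilities $T(y|x,u)$. The states in $S$ are safe. The state $\phi\notin S$ represents the unsafe set and is absorbing.

Fix an initial state $x_0=s_0\in S$, a horizon $H\ge1$ and a tolerance $\rho\in[0,1)$. At each $k\in\overline{0,H-1}$, the unverified controller proposes an input in $U$. The applied input $u_k$ is this proposal if it is accepted, and the advisory input otherwise.

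The controller may be randomized and may depend on the whole past. Let $\mathcal F_k$ be the information generated up to and including the choice of $u_k$, so that
$$\mathbb P(x_{k+1}=y\mid\mathcal F_k)=T(y|x_k,u_k).$$
Since $\phi$ is absorbing, the probability of reaching the unsafe set within the horizon is
$$p:=\mathbb P(x_H=\phi).$$
The problem is to ensure $p\le\rho$ for every unverified controller. Like [1, Theorem 3.4], our results concern the finite MDP and do not account for the error of abstracting a continuous system.

## 3. Design of Safe-visor

### 3.1. Safety Advisor

Set $W_H=1_S$ and, for $k=H-1,\dots,0$, define
$$G_k(x,u)=\sum_{y\in X}W_{k+1}(y)\,T(y|x,u),\qquad W_k(x)=\max_{u\in U}G_k(x,u).$$
These functions take values in $[0,1]$ and vanish at $\phi$. In the notation of [1], $W_k=1-\tilde V_{*,H-k}$, where $\tilde V_{*,n}$ is the minimal probability of reaching $\phi$ within $n$ steps. The Safety Advisor supplies any input attaining the maximum. Directly from these definitions,
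$$\mathbb E[W_{k+1}(x_{k+1})\mid\mathcal F_k]=G_k(x_k,u_k)\le W_k(x_k),\quad\text{with equality if $u_k$ is advisory.}\tag{3.1}$$
Taking expectations gives $1-p\le W_0(s_0)$. Hence no supervisor can achieve $p\le\rho$ unless
$$W_0(s_0)\ge1-\rho.\tag{3.2}$$

In [1, Section 3.1], $H$ is chosen by the *horizon rule*
$$\eta:=\max_{x\in S}\tilde V_{*,H}(x)\le\rho<\max_{x\in S}\tilde V_{*,H+1}(x),\tag{3.3}$$
which implies (3.2). We use the symbol $\eta$ whether or not (3.3) holds. Since $W_{H-1}\le W_H$ and the recursion is monotone, $W_0\le W_1\le\dots\le W_H$. Therefore
$$W_k\ge(1-\eta)\,1_S\qquad\text{for all }k\in\overline{0,H}.\tag{3.4}$$

### 3.2. Supervisor

Let $q(x,u)=1-T(\phi|x,u)$ and $P_k=\prod_{t=0}^{k-1}q(x_t,u_t)$, with $P_0=1$. The following is [1, Definition 3.3] in this notation.

**Definition 3.1.** (History-based Supervisor) A proposal $u$ may be accepted at time $k$ only if
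$$P_k\,G_k(x_k,u)\ge1-\rho.\tag{3.5}$$

The assertion of [1, Theorem 3.4] is that this rule ensures $p\le\rho$.

**Proposition 3.2.** *There are a four-state MDP satisfying (3.3) with $H=2$ and $\rho=0.1$, and a constant unverified controller, for which accepting exactly the proposals that satisfy (3.5) gives $p=0.1072>\rho$.*

The example is in Section 4.1. The next theorem states what the rule does ensure.

**Theorem 3.3.** *Consider a finite MDP, any unverified controller and the History-based Supervisor.*

*(a) Suppose that, almost surely, the applied input $u_k$ satisfies (3.5) at every $k<H$ with $x_k\in S$, even when it is advisory. Then $p\le\rho$.*

*(b) Without this hypothesis, $p\le1-(1-\rho)(1-\eta)$. In particular, (3.3) implies $p\le2\rho-\rho^2$.*

*(c) For each $\rho\in(0,1)$, the supremum of $p$ over all MDPs and horizons satisfying (3.3), and all controllers, is $2\rho-\rho^2$ when every proposal satisfying (3.5) is accepted.*

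Parts (a) and (b) are proved in the Appendix, and part (c) in Section 4.2. The hypothesis in (a) is the one taken for granted in the last step of the proof in [1]. By (b), the original design achieves $\rho$ if it is run with tolerance $1-\sqrt{1-\rho}$ in both (3.3) and (3.5). This can shorten the horizon, so we now give a correction that keeps it.

Along a safe path, (3.5) reads $G_k(x_k,u)\ge\ell_k$, where
$$\ell_0=1-\rho,\qquad \ell_{k+1}=\ell_k/q(x_k,u_k).$$
Thus the same level is demanded of every safe successor, including those from which the Advisor cannot deliver it. We instead demand a level proportional to the successor's value.

**Definition 3.4.** (Corrected Supervisor) Set $\ell_0=1-\rho$. A proposal $u$ may be accepted at time $k$ only if $G_k(x_k,u)\ge\ell_k$. After every transition, whether the proposal was accepted or not, set
$$\ell_{k+1}=\frac{\ell_k}{G_k(x_k,u_k)}\,W_{k+1}(x_{k+1}),\tag{3.6}$$
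where the fraction is read as $0$ if its denominator is $0$.

**Theorem 3.5.** *Consider a finite MDP satisfying (3.2), as it does under the horizon rule (3.3). With the Corrected Supervisor, $p\le\rho$ for every unverified controller.*

The proof is in the Appendix. The two supervisors use the same test at $k=0$. At later times neither test implies the other, as Section 4.1 shows.

The Corrected Supervisor needs the same offline tables as the original. Its online cost per step is also of the same order:

1. Evaluating $G_k(x_k,u)$ for the proposal takes $O(|X|)$ operations.
2. The update (3.6) takes $O(1)$ further operations, since its denominator is either the value just computed or the stored value $W_k(x_k)$.

## 4. Case Study

In both examples $U=\{0,1\}$, the initial state is $s$, and the unverified controller always proposes $1$. Every proposal that passes the test is accepted.

### 4.1. A Counterexample: Proof of Proposition 3.2

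Let $S=\{s,a,b\}$, $H=2$ and $\rho=0.1$, with the following transition probabilities.

| State | Input | to $a$ | to $b$ | to $\phi$ |
|---|---|---|---|---|
| $s$ | $0$ or $1$ | $0.465$ | $0.465$ | $0.07$ |
| $a$ | $0$ | $1$ | $0$ | $0$ |
| $a$ | $1$ | $0.97$ | $0$ | $0.03$ |
| $b$ | $0$ or $1$ | $0$ | $0.95$ | $0.05$ |

The values of $\tilde V_{*,2}$ at $s,a,b$ are $0.09325$, $0$ and $0.0975$. Moreover, $\tilde V_{*,3}(b)=1-0.95^3>0.1$. Hence (3.3) holds. The History-based Supervisor compares the following quantities with $0.9$.

| Time | State | $P_kG_k(x_k,1)$ | Decision |
|---|---|---|---|
| $0$ | $s$ | $0.90675$ | accept |
| $1$ | $a$ | $0.93\cdot0.97=0.9021$ | accept |
| $1$ | $b$ | $0.93\cdot0.95=0.8835$ | reject |

The rejection has no effect, because both inputs act identically at $b$. Therefore
$$p=0.07+0.465\cdot0.03+0.465\cdot0.05=0.1072>\rho.\qquad\square$$

The closed loop is given by a Markov policy, as in the statement of [1]. No other choice of fallback input would change $p$. The example also meets the requirement of [1, Definition 3.2], which for $H=2$ concerns only $k=0$. The proof in [1] breaks on the path through $b$, where no input satisfies (3.5).

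The Corrected Supervisor also accepts at $s$. At $a$ it has $\ell_1=0.9/0.90675>0.97$ and rejects. At $b$ it has $\ell_1=0.95\cdot0.9/0.90675<0.95$ and accepts. The result is $p=0.09325\le\rho$.

### 4.2. The Worst Case: Proof of Theorem 3.3(c)

Fix $\rho,\varepsilon\in(0,1)$ and $H\ge3$, and put
$$\sigma=\frac{1-\rho}{1-\varepsilon\rho}\in(1-\rho,1).$$
Let $S=\{s,a,b,c,d\}$, with these transitions:

- At $s$ and at $a$, input $0$ leads to $c$.
- At $s$, input $1$ leads to $a$ with probability $\sigma$, and otherwise to $\phi$.
- At $a$, input $1$ leads to $b$ with probability $\varepsilon$, and otherwise back to $a$.
- At $b$, either input leads to $\phi$ with probability $\rho$, and otherwise to $c$.
- The state $c$ is absorbing.
- At $d$, either input leads back to $d$ with probability $(1-\rho)^{1/H}$, and otherwise to $\phi$.

For $n\ge1$, the function $\tilde V_{*,n}$ is $0$ at $s,a,c$ and is $\rho$ at $b$. The state $d$ serves only to fix the horizon: $\tilde V_{*,H}(d)=\rho<\tilde V_{*,H+1}(d)$. Hence (3.3) holds.

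The proposal is accepted at $s$, since $\sigma\ge1-\rho$. It is accepted at every visit to $a$, since there $P_k=\sigma$ and $G_k(a,1)\ge1-\varepsilon\rho$.

Given $x_1=a$, the state $b$ is reached by time $H-1$ with probability $1-(1-\varepsilon)^{H-2}$. Thus
$$1-p=\sigma\Big(1-\rho\big(1-(1-\varepsilon)^{H-2}\big)\Big).$$
With $\varepsilon=H^{-1/2}$ and $H\to\infty$, the right-hand side tends to $(1-\rho)^2$. Together with part (b), this proves (c). $\square$

## 5. Conclusion and Future Work

On finite MDPs with the horizon rule of [1], the History-based Supervisor guarantees $2\rho-\rho^2$ in the worst case, rather than $\rho$. This does not contradict the simulations reported in [1], which concern two particular systems. The update (3.6) restores the bound $\rho$ under the necessary condition (3.2). It remains to compare the acceptance rates of the two supervisors in applications, and to examine the extensions in [2, 3].

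## 6. Appendix: Proofs of Theorems 3.5 and 3.3

**Proof of Theorem 3.5.** We show by induction that
$$0\le\ell_k\le W_k(x_k)\qquad\text{and}\qquad\mathbb E[\ell_k]=1-\rho.$$
For $k=0$ this follows from (3.2). Suppose it holds for some $k<H$. Then
$$G_k(x_k,u_k)\ge\ell_k,$$
because an accepted input has passed this test, and an advisory input has $G_k(x_k,u_k)=W_k(x_k)$.

The fraction in (3.6) therefore lies in $[0,1]$, so $0\le\ell_{k+1}\le W_{k+1}(x_{k+1})$. The fraction is also $\mathcal F_k$-measurable, so (3.1) gives $\mathbb E[\ell_{k+1}\mid\mathcal F_k]=\ell_k$. (If the denominator vanishes, both sides are $0$.) This completes the induction. At $k=H$,
$$1-\rho=\mathbb E[\ell_H]\le\mathbb E[W_H(x_H)]=1-p.\qquad\square$$

**Proof of Theorem 3.3(a) and (b).** Let $\tau$ be the first $k\in\overline{0,H-1}$ with $P_{k+1}<1-\rho$, and let $\tau=H$ if there is none. For $k<H$, the event $\{\tau\le k\}$ belongs to $\mathcal F_k$. Also $P_k\ge1-\rho>0$ for $k\le\tau$.

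Put $Z_k=1_S(x_k)/P_k$ for $k\le\tau$, and $Z_k=Z_\tau$ for $k>\tau$. On $\{k<\tau\}$ we have $P_{k+1}>0$, hence $x_k\in S$, and
$$\mathbb E[Z_{k+1}\mid\mathcal F_k]=\frac{q(x_k,u_k)}{P_{k+1}}=\frac1{P_k}=Z_k.$$
On $\{k\ge\tau\}$ we have $Z_{k+1}=Z_k$. Thus $\mathbb E[Z_\tau]=\mathbb E[Z_H]=Z_0=1$. Since $P_\tau\ge1-\rho$,
$$\mathbb P(x_\tau\in S)\ge1-\rho.\tag{6.1}$$

Next, $G_k\le q$ and the sequence $P_k$ is nonincreasing. So for $\tau\le k<H$,
$$P_kG_k(x_k,u_k)\le P_{k+1}<1-\rho.$$
In words, no input applied from time $\tau$ onward satisfies (3.5).

(a) Under the hypothesis, $x_\tau\in S$ therefore forces $\tau=H$ almost surely. Then (6.1) gives $\mathbb P(x_H\in S)\ge1-\rho$.

(b) Every input applied from time $\tau$ onward is advisory. By (3.1),
$$\mathbb E\big[1_{\{\tau\le k\}}\big(W_{k+1}(x_{k+1})-W_k(x_k)\big)\big]=0\qquad\text{for }k\in\overline{0,H-1}.$$
Summing over $k$, and then using (3.4) and (6.1), we obtain
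$$1-p=\mathbb E[W_H(x_H)]=\mathbb E[W_\tau(x_\tau)]\ge(1-\eta)\,\mathbb P(x_\tau\in S)\ge(1-\eta)(1-\rho).\qquad\square$$
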